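# Is the Eigenbasis Enough? Adam-Style Scaling as a Second-Order Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as SOAP run Adam in an estimate of the curvature eigenbasis: they keep the eigenvectors and discard the eigenvalues. Liu et al. (2025) showed on two examples that Adam-style scaling can make up for missing curvature information by "auto-tuning". We prove that it does so on every loss with a Lipschitz Hessian. With population gradients in the Hessian eigenbasis, Adam-style scaling finds an approximate second-order stationary point in $\tilde O(d^{5/4}\epsilon^{-3/2})$ steps, and minimizes a convex loss in $\tilde O(d^{5/4}\epsilon^{-1/2})$ steps. The dependence on $\epsilon$ is that of cubic-regularized Newton. No damping or line search is used, and the largest curvature enters only through a logarithm. In other bases, the smoothness constant of existing Adam bounds is replaced by the distance of the Hessian from a diagonal matrix. The non-convex rate, including the factor $d^{5/4}$, cannot be improved by any choice of step sizes. That factor drops to $d^{3/4}$ if the basis is recomputed *less* often.

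## 1 Introduction

A preconditioner $UDU^\top$ consists of a basis $U$ and a diagonal scaling $D$. Newton and Gauss-Newton (GN) methods take both from the curvature. Adam (Kingma and Ba, 2015) takes $U=I$ and builds $D$ from gradient magnitudes. SOAP (Vyas et al., 2024) combines an approximate curvature basis with Adam's scaling.

Liu et al. (2025) separated these two choices and asked when curvature gives a better scaling than gradient statistics. They found a block quadratic and a coordinate-separable logistic model on which Adam-style scaling adapts to the curvature without seeing it. Both examples split into independent one-dimensional problems. On a general loss the eigenvectors rotate, the curvature can be negative, and Adam's oscillations along sharp directions disturb the gradient along flat ones. This leaves the main question open: *given the right basis, is Adam-style scaling a second-order method, and how much is lost when the basis is wrong?*

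We answer this for general losses. The answer rests on one property. A geometric decay of the learning rate, which we call a *cooldown*, minimizes the loss over a ball around its starting point. The error depends on the third derivative and on the misalignment of the basis, but not on the eigenvalues. Up to this error, a cooldown does as well as every Newton or GN step that stays in the ball, whatever its power, damping or line search.

**Table 1.** Steps needed to reach gradient norm $\epsilon$, up to logarithms. Here $\Delta$ is the initial loss gap, $\rho$ is the Lipschitz constant of the Hessian, $L$ and $L_\infty$ are smoothness constants, and $\delta$ and $\delta_\infty$ measure misalignment.

| Basis choice | Adam-style scaling | For comparison |
|---|---|---|
| Eigenbasis, recomputed at every step | $d^{5/4}\sqrt\rho\,\Delta\epsilon^{-3/2}$, tight (§3, §4) | cubic Newton: $\sqrt\rho\,\Delta\epsilon^{-3/2}$ |
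| Eigenbasis, recomputed once per cooldown | $d^{3/4}\sqrt\rho\,\Delta\epsilon^{-3/2}$ (§5) | the same |
| Any bases, e.g. the GN eigenbasis | first row $+\ d^2\delta\Delta\epsilon^{-2}$ (§3) | usual bound: $dL\Delta\epsilon^{-2}$ |
| Identity basis, $\ell_1$ gradient norm | $\delta_\infty\Delta\epsilon^{-2}$ (§5) | usual bound: $L_\infty\Delta\epsilon^{-2}$ |

Our contributions are as follows.

- **Auto-tuning on general losses (§3).** We prove second-order rates for Adam-style scaling in the eigenbasis. The basis may jump from step to step, and no spectral gap is assumed.
- **The price of discarding the eigenvalues (§4).** We prove a matching lower bound, which holds even for step sizes chosen with full knowledge of the loss. We also give a logistic regression problem on which the eigenvalues are worth a power of the condition number.
- **A stale basis can beat a fresh one (§5).** If the basis is frozen during each cooldown, the guarantee becomes dimension-free in the $\ell_\infty$ geometry. It allows momentum, negative curvature and gradient noise together, and it applies to ordinary Adam with restarts.

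### 1.1 Related work

**Second-order rates.** Cubic-regularized Newton needs $O(\epsilon^{-3/2})$ steps on non-convex losses and $O(\epsilon^{-1/2})$ on convex ones (Nesterov and Polyak, 2006). Trust-region methods can match the first rate (Curtis et al., 2017), which is optimal among dimension-free bounds (Carmon et al., 2020a). Doikov et al. (2023) reuse old Hessians to save computation, at the cost of more steps. All these methods use the eigenvalues. Empirically, full GN needs fewer steps than SOAP (Abreu et al., 2025).

**Convergence of Adam and sign descent.** Standard guarantees have rate $\epsilon^{-2}$ and scale with a norm of the whole Hessian (Bernstein et al., 2018; Balles et al., 2020; Xie et al., 2025). Even in the exact eigenbasis, they pay for the sum of the absolute eigenvalues. Zhuang et al. (2022) emphasize Adam's invariance to rescaling gradient coordinates, and Das et al. (2024) quantify its preconditioning effect on quadratics. We know of no earlier second-order rate for an Adam-style update.

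**Auto-tuning.** Normalized gradient descent adapts to a scalar smoothness constant (Orabona, 2023). Cohen et al. (2025) derive Adam-type adaptation to curvature by heuristic time averaging. Rigorous accounts of the oscillations concern quadratics (Fong and Yang, 2026; Loh et al., 2026). Wen et al. (2024) propose that a cooldown reveals progress hidden by oscillation, and our potential function measures this progress.

**Techniques.** Shrinking a ball with geometrically decaying steps goes back to Shor and to Goffin (1977). Certifying stationarity at a nearby point follows Davis and Drusvyatskiy (2019), and ball minimization as a primitive follows Carmon et al. (2020b). Section 5 builds on the step-halving argument of Liu et al. (2025).

## 2 Preliminaries

We minimize $f\in C^2(\mathbb R^d)$, where $d\ge2$ and $\Delta:=f(\theta_0)-\inf f<\infty$. Write $g_t=\nabla f(\theta_t)$ and $H_t=\nabla^2f(\theta_t)$. Unmarked norms are Euclidean or operator norms. Unless stated otherwise, the Hessian is $\rho$-Lipschitz with $\rho>0$.

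**Adam-style scaling.** Fix $0\le\beta_1\le\beta_2<1$. Given orthonormal bases $U_t=(u_{t,1},\dots,u_{t,d})$, the update is

$$
\theta_{t+1}=\theta_t-\eta_tp_t,\qquad
u_{t,i}^\top p_t=\frac{\sum_{k=0}^t\alpha_{t,k}\,u_{t,i}^\top g_{t-k}}{\big(\sum_{k=0}^t\omega_{t,k}\,(u_{t,i}^\top g_{t-k})^2\big)^{1/2}} .
\tag{1}
$$

The weights $\alpha_{t,k}\propto\beta_1^k$ and $\omega_{t,k}\propto\beta_2^k$ each sum to one. A ratio $0/0$ is set to $+1$ or $-1$ arbitrarily.

For $U_t=I$, this is Adam with bias correction and no stabilizing constant. The *memoryless* case $\beta_1=\beta_2=0$ gives $p_t=U_t\,\mathrm{sign}(U_t^\top g_t)$, which is the population Adam-style update of Liu et al. (2025).

**Basis alignment.** The bases have *misalignment* at most $\delta$ if there are matrices $A_t$, diagonal in $U_t$, with

$$\|H_t-A_t\|\le\delta .$$

The algorithm never sees $A_t$. For the Hessian eigenbasis, $\delta=0$. For the GN eigenbasis, we may take $A_t\succeq0$ to be the GN matrix, so that $\delta$ bounds the remaining term of the Hessian.

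**Stationarity.** We measure first- and second-order stationarity together by

$$G_R(y):=\max\{\|\nabla f(y)\|,\ -R\,\lambda_{\min}(\nabla^2f(y))\}.$$

Constants $c,C,C_0,\dots$ and those in $O(\cdot)$ depend only on $\beta_2$. The notation $\tilde O$ hides a logarithm of the problem parameters.

## 3 Adam-style scaling auto-tunes to any curvature

### 3.1 A cooldown minimizes the loss over a ball

Consider the memoryless update in the exact eigenbasis. Let $s=(H_t+\mu I)^{-1}g_t$ be a damped Newton step with $H_t+\mu I\succ0$. Its coordinates in the eigenbasis have the same signs as those of $g_t$. Hence

$$\langle s,p_t\rangle=\|U_t^\top s\|_1\ge\|s\|,$$

whatever the spectrum. The Adam-style step therefore moves toward every damped Newton point at once, including the minimizer of the local quadratic model over a ball.

The loss itself can rise sharply during such a step. We instead track the minimum of the model over the ball. Recentering the model changes it only by third-order terms, so we never need to compare eigenvectors at different steps.

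**Theorem 1.** *Suppose the misalignment is at most $\delta$, and either*

*(a) the update is memoryless, or (b) $A_t\succeq0$ for all $t$.*

*There are constants $C_0,C$ for which the following holds. For any $R>0$, put*

$$N=C_0d,\qquad q=\sqrt{1-1/N},\qquad \mathcal E=d\,\delta R+\sqrt d\,\rho R^2 .$$

*(i) Constant learning rate. If $\eta_t\equiv R/N$, then for all $T\ge d$,*

$$\frac1T\sum_{t=1}^T\ \min_{\|y-\theta_t\|\le R}G_R(y)\le C\Big(\frac{d\Delta}{RT}+\mathcal E\Big).$$

*(ii) Cooldown. Suppose $\eta_{t+1}\ge q\eta_t$ for all $t$, and $\eta_{\tau+j}=q^jR/N$ for $0\le j<n$. Write $\theta=\theta_\tau$ and $\theta^+=\theta_{\tau+n}$, and let $\Lambda\ge\|\nabla f(\theta^+)\|+R\|\nabla^2f(\theta^+)\|$. If $n\ge2N\log(1+\Lambda/\mathcal E)$, then*

$$f(\theta^+)\le\min_{\|y-\theta\|\le R}f(y)+CR\mathcal E,\tag{2}$$

$$f(\theta^+)\le f(\theta)-\tfrac R2\,G_R(\theta^+)+CR\mathcal E.\tag{3}$$

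The size of the Hessian does not appear in (i). In (ii) it affects only the length of the cooldown, through $\log\Lambda$. A cooldown of any length travels a distance $O(\sqrt dR)$, so $\Lambda$ can be bounded in advance by a polynomial in the problem parameters. The minimum in (2) is global over the ball, even when $f$ is non-convex.

### 3.2 Second-order rates

**Corollary 2.** *In the setting of Theorem 1, put*

$$T_\epsilon=d+\frac{d^{5/4}\sqrt\rho\,\Delta}{\epsilon^{3/2}}+\frac{d^2\delta\Delta}{\epsilon^2},\qquad R=c\min\Big\{\frac{\sqrt{\epsilon/\rho}}{d^{1/4}},\ \frac{\epsilon}{d\delta}\Big\}.$$

*(i) With a constant learning rate, one of the first $O(T_\epsilon)$ iterates is within distance $R$ of a point with $G_R\le\epsilon$.*

*(ii) With repeated cooldowns, one of the first $\tilde O(T_\epsilon)$ iterates itself satisfies $G_R\le\epsilon$.*

*(iii) Suppose $f$ is convex and $\{f\le f(\theta_0)+\epsilon\}$ lies within distance $D$ of a minimizer. Then a suitable constant learning rate, followed by one cooldown, gives $f(\theta_T)-\min f\le\epsilon$ with*

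$$T=\tilde O\Big(d+d^{5/4}\sqrt{\rho D^3/\epsilon}+d^2\delta D^2/\epsilon\Big).$$

For $\delta=0$, part (ii) gives $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-O(d^{1/4}\sqrt{\rho\epsilon})I$. The basis need not be exact, since the same guarantee holds for $\delta\le d^{-3/4}\sqrt{\rho\epsilon}$.

Condition (b) holds in the GN eigenbasis. It also holds for every convex loss, after replacing $A_t$ by $A_t+\delta I$ and doubling $\delta$. In both settings the results cover Adam with its moving averages, which are never reset. The proofs are in Appendix A.

## 4 What are the eigenvalues worth?

### 4.1 Exactly a factor $d^{5/4}$ in the worst case

**Theorem 3.** *Let $d\ge35$, let $\rho,\epsilon,\bar\eta>0$, and let $\Delta\ge C\epsilon^{3/2}/\sqrt\rho$. There is an $f$ with $\rho$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$ with the following property. Run the memoryless update from $0$, with $U_t$ any eigenbasis of $H_t$ and any step sizes in $[0,\bar\eta]$. Then $\|\nabla f(y)\|>\epsilon$ whenever*

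$$\|y-\theta_t\|\le\sqrt{\epsilon/\rho}\qquad\text{and}\qquad t\le c\,d^{5/4}\sqrt\rho\,\Delta\,\epsilon^{-3/2}.$$

*The constants $c,C$ are absolute.*

This matches Corollary 2(i) up to a constant. In the worst case, a constant learning rate is therefore as good as any schedule or line search.

The construction has a sharp block $x$ in which one eigenvector always points along $x$. Each step then moves $\eta$ inward and about $\eta\sqrt d$ sideways, so the oscillation has radius of order $\eta d$. This perturbs the gradient in the flat directions by $\rho\eta^2d^2$. A perturbation of size $\epsilon/\sqrt d$ flips enough signs to reverse the progress, which forces $\eta\lesssim d^{-5/4}\sqrt{\epsilon/\rho}$. Appendix B extends this reasoning to arbitrary step sizes.

### 4.2 A power of the condition number on logistic regression

Newton's method is affine invariant, and Adam-style scaling does not inherit this property. The logistic model of Liu et al. (2025) has orthogonal inputs and favors Adam-style scaling. With nearly collinear inputs and the usual parameterization, the ranking is reversed.

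**Proposition 4.** *Consider logistic regression with two equally likely inputs $(\pm1,\alpha)$, for small $\alpha>0$, and Bernoulli$(3/4)$ labels. The Hessian equals the GN matrix, and its condition number at the minimizer $\theta^*$ is $\kappa=\alpha^{-2}$. Start at $\theta^*-(0,1)$.*

*Then $\mathrm{GN}^{-1}$ with unit step size has $\|\theta_t-\theta^*\|\le\alpha^{2^t-1}$. The memoryless update in the eigenbasis, with any step sizes in $[0,1]$, has $\|\theta_t-\theta^*\|\ge1/2$ for all $t\le c\kappa^{1/4}$.*

## 5 Freezing the basis removes the dimension from a cooldown

Theorem 3 exploits the rotation of the basis. We now hold the basis fixed for a while, as SOAP does to save computation.

A *frozen cooldown* runs (1) for $n\ge3$ steps in one basis $U$, with the moving averages restarted at its first step. The learning rates are $\eta_t=\bar q^{\,t}\eta$, where $\bar q=1-1/\bar N$ and $\bar N$ is a constant depending only on $\beta_2$. The gradient at step $t$ may contain an arbitrary error $\xi_t$. Put

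$$\mathrm{Box}(r)=\{y:\|U^\top(y-\theta_0)\|_\infty\le r\},\qquad \ell=\frac{\bar N\eta}{\sqrt{1-\beta_2}}.$$

The next theorem does not need a Lipschitz Hessian.

**Theorem 5.** *Let $A$ be a diagonal matrix, with entries of either sign, such that $\|U^\top\nabla^2f\,U-A\|_{\infty\to1}\le\delta_\infty$ on $\mathrm{Box}(\ell)$. Put*

$$\mathcal E_\infty=\delta_\infty\eta+\sum_i\max_{t<n}|u_i^\top\xi_t|+\bar q^{\,n}\eta\sum_i|A_{ii}| .$$

*For all $0\le\beta_1\le\beta_2<1$, a frozen cooldown satisfies*

$$f(\theta_n)\le\min_{\mathrm{Box}(\eta)}f+C\eta\mathcal E_\infty,\qquad f(\theta_n)\le f(\theta_0)-\tfrac\eta2\|U^\top\nabla f(\theta_n)\|_1+C\eta\mathcal E_\infty .$$

**Corollary 6.** *Repeat frozen cooldowns with population gradients.*

*(i) Take $U=I$ and $\eta=c\epsilon/\delta_\infty$. Suppose the hypothesis of Theorem 5 holds in each cooldown, possibly with a different $A$. Then Adam reaches $\|\nabla f\|_1\le\epsilon$ in $\tilde O(1+\delta_\infty\Delta/\epsilon^2)$ steps.*

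*(ii) Suppose the Hessian is $\rho$-Lipschitz, and let $U$ be its eigenbasis at the start of each cooldown. Take $\eta=cd^{-3/4}\sqrt{\epsilon/\rho}$. Then Adam reaches $\|\nabla f\|\le\|U^\top\nabla f\|_1\le\epsilon$ in $\tilde O(1+d^{3/4}\sqrt\rho\,\Delta/\epsilon^{3/2})$ steps.*

The choice $A=0$ in (i) recovers the known $\ell_\infty$-smoothness rate. Optimizing over $A$ removes the locally constant diagonal part of the Hessian from that rate, however large it is.

Part (ii) is faster than the lower bound of Theorem 3 by a factor $\sqrt d$, up to a logarithm. Recomputing the exact eigenbasis at every step can thus be slower than reusing an old one, even when the recomputation is free. For the normalized criterion $\|U^\top\nabla f\|_1/\sqrt d\le\epsilon$, the bound in (ii) has no polynomial dependence on $d$.

*Remark (gradient noise).* Suppose batches of size $B$ give $\mathbb E\|\xi_t\|^2\le\sigma^2/B$. The noise term in $\mathcal E_\infty$ then has mean at most $\sigma\sqrt{dn/B}$. Summing the second inequality of Theorem 5 shows that $B=\tilde O(d\sigma^2/\epsilon^2)$ preserves both rates, for the expected gradient norm at the end of a uniformly chosen cooldown.

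## 6 Discussion

In the population regime, auto-tuning is a general property of Adam-style scaling. The part of the Hessian that is diagonal in the chosen basis costs only a logarithm, paid during the cooldown. The rate is set by the misalignment and by how fast the Hessian changes. In the eigenbasis, the eigenvalues improve the worst-case non-convex rate by a power of the dimension and leave its dependence on $\epsilon$ unchanged.

These results describe what the Adam update achieves by itself. They do not give a better oracle complexity, since one Hessian-vector product recovers the eigenvalues from the eigenvectors. The lower bounds concern the memoryless update, and they use the convention that a zero gradient coordinate produces a step of either sign, as it would under arbitrarily small noise.

Three questions remain. We do not know whether the factors $d^2$ and $d^{3/4}$ in Table 1 are tight. With momentum and a basis that changes at every step, our analysis counts negative curvature as misalignment. Finally, our noise guarantee needs large batches and does not cover the single-sample regime.

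## Appendix A. Proofs for §3

### A.1 One coordinate of the Adam step

Put $K=1/(1-\beta_2)$. The normalizing sums of both weight sequences lie in $[1,K]$. Hence $\alpha_{t,k}\le K\omega_{t,k}$ and $\omega_{t,k}\le\beta_2^k$.

**Lemma 1.** *The ratio $p$ in (1) satisfies $|p|\le\sqrt K$. If its inputs are $\gamma(s+b_k)$ with $\gamma>0$, and $b=(\sum_k\omega_{t,k}b_k^2)^{1/2}$, then $sp\ge|s|-2Kb$.*

*Proof.* The first claim follows from Jensen's inequality and $\alpha_{t,k}\le K\omega_{t,k}$. For the second, we may take $\gamma=1$ and $s\ge0$. If $s>\sqrt Kb$, the numerator is at least $s-\sqrt Kb>0$ and the denominator is at most $s+b$. So $sp\ge s-(1+\sqrt K)b$. Otherwise $sp\ge-\sqrt Ks\ge s-(1+\sqrt K)\sqrt Kb$. ∎

### A.2 Local models

Put $R_t=N\eta_t$, $\zeta_t=\delta+\rho R_t/\sqrt d$ and $B_t=A_t+\zeta_tI$. Let $\mathcal B_t$ be the ball of radius $R_t$ around $\theta_t$, and define

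$$Q_t(y)=f(\theta_t)+g_t^\top(y-\theta_t)+\tfrac12(y-\theta_t)^\top B_t(y-\theta_t),\qquad \Phi_t=\min_{\mathcal B_t}Q_t .$$

We take $C_0\ge2K$, so that $\|\theta_{t+1}-\theta_t\|\le\eta_t\sqrt{Kd}\le R_t/\sqrt d$.

Coordinates below refer to the basis $U_t$. Call a point $y=\theta_t-s\in\mathcal B_t$ *aligned* if

- in case (a), $s_ip_{t,i}\ge0$ for all $i$;
- in case (b), $g_{t,i}=\gamma_is_i$ with $\gamma_i\ge(B_t)_{ii}$ for all $i$.

**Lemma 2.** *Let $C_0$ be large enough, and suppose $\eta_{j+1}\ge q\eta_j$ for $j<t$. Then every aligned $y$ satisfies $\|y-\theta_{t+1}\|\le qR_t$.*

*Proof.* We first show that

$$\langle s,p_t\rangle\ge\|s\|-R_t/4.\tag{4}$$

In case (a), the left side equals $\|s\|_1$.

In case (b), let $h_k=\theta_{t-k}-\theta_t$. The schedule gives $\|h_k\|\le\sqrt K\,kq^{-k}R_t/(C_0\sqrt d)$. By Taylor's theorem,

$$g_{t-k}=g_t+A_th_k+e_k,\qquad\|e_k\|\le\delta\|h_k\|+\tfrac\rho2\|h_k\|^2 .$$

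Thus $g_{t-k,i}=\gamma_i(s_i+b_{k,i})$, where $b_{k,i}=((A_t)_{ii}h_{k,i}+e_{k,i})/\gamma_i$. Since $0\le(A_t)_{ii}\le\gamma_i$ and $\gamma_i\ge\zeta_t$,

$$\|b_k\|\le2\|h_k\|+\frac{\sqrt d\,\|h_k\|^2}{R_t}\le\frac{3Kk^2q^{-2k}R_t}{C_0\sqrt d}.$$

For large $C_0$ we have $q^4\ge\sqrt{\beta_2}$. Apply Lemma 1 in each coordinate, and then Cauchy–Schwarz:

$$\langle s,p_t\rangle\ge\|s\|_1-2K\sqrt d\Big(\sum_k\beta_2^k\|b_k\|^2\Big)^{1/2}\ge\|s\|-\frac{6K^2R_t}{C_0}\Big(\sum_kk^4\beta_2^{k/2}\Big)^{1/2}.$$

This gives (4) for large $C_0$.

Now $\eta_t\|p_t\|^2\le R_t/2$, so (4) implies

$$\|s-\eta_tp_t\|^2\le\|s\|^2-2\eta_t\|s\|+\eta_tR_t .$$

The right side is convex in $\|s\|\in[0,R_t]$. Its values at the endpoints are $R_t^2/N$ and $q^2R_t^2$, and $N\ge2$. ∎

**Lemma 3.** *If $R_{t+1}\le R_t$ and $y$ is within $R_t$ of both $\theta_t$ and $\theta_{t+1}$, then*

$$|Q_{t+1}(y)-Q_t(y)|\le2\zeta_tR_t^2,\qquad\|\nabla Q_{t+1}(y)-\nabla Q_t(y)\|\le4\zeta_tR_t .$$

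*Proof.* Let $\mathcal T_\theta$ be the second-order Taylor polynomial of $f$ at $\theta$. Move $\theta$ linearly from $\theta_t$ to $\theta_{t+1}$ in unit time. The Hessian is Lipschitz along this path, with $\|\dot H\|\le\rho R_t/\sqrt d$ almost everywhere. Differentiating gives

$$\tfrac{d}{d\tau}\mathcal T_\theta(y)=\tfrac12(y-\theta)^\top\dot H(y-\theta),\qquad\tfrac{d}{d\tau}\nabla\mathcal T_\theta(y)=\dot H(y-\theta).$$

We have $\|y-\theta\|\le R_t$ throughout. Integrate, and use $\|B_j-H_j\|\le\delta+\zeta_t$ for $j=t,t+1$. ∎

We use the trust-region optimality conditions (Moré and Sorensen, 1983). If $y_t=\theta_t-s_t$ minimizes $Q_t$ on $\mathcal B_t$, then some $\mu_t\ge0$ satisfies

$$(B_t+\mu_tI)s_t=g_t,\qquad B_t+\mu_tI\succeq0,\qquad\mu_t(R_t-\|s_t\|)=0 .$$

In particular $\|\nabla Q_t(y_t)\|=\mu_tR_t$. Also $y_t$ minimizes the convex function $Q_t(y)+\frac{\mu_t}2\|y-\theta_t\|^2$, so for all $y$,

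$$Q_t(y)\ge\Phi_t+\tfrac{\mu_t}2\big(R_t^2-\|y-\theta_t\|^2\big).\tag{5}$$

We can take $y_t$ aligned. In case (b) this is immediate. In case (a), replacing each $s_{t,i}$ by $|s_{t,i}|p_{t,i}$ preserves the norm and the quadratic term, and does not increase the linear term.

Apply (5) at time $t+1$ to $y=y_t$. Lemmas 2 and 3 show that, when $R_{t+1}\le R_t$,

$$\Phi_{t+1}\le\Phi_t-\tfrac{\mu_{t+1}}2\big(R_{t+1}^2-q^2R_t^2\big)+2\zeta_tR_t^2.\tag{6}$$

Finally, suppose $R_t=R$. Then $\zeta_tR=\mathcal E/d$ and $\rho R^2\le\mathcal E$. Taylor's theorem gives

$$|f-Q_t|\le R\mathcal E\ \text{ on }\mathcal B_t,\qquad G_R(y_t)\le\mu_tR+2\mathcal E.\tag{7}$$

### A.3 Proof of Theorem 1

**Constant learning rate.** Inequality (6) becomes

$$\Phi_{t+1}\le\Phi_t-\frac R{2N}\big(\mu_{t+1}R-4C_0\mathcal E\big).\tag{8}$$

We have $\Phi_0\le f(\theta_0)$ and $\Phi_T\ge\inf f-R\mathcal E$. Summing (8) and using (7) and $T\ge d$ proves (i).

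**Cooldown.** Count time from the start of the cooldown, and define the models with $R_j=q^jR$ for $0\le j\le n$. Note that $\sum_jq^j\le2N$ and $\sum_jq^{2j}\le N$. The choice of $n$ gives $q^n\Lambda\le\mathcal E$, and hence

$$f(\theta_n)\le\Phi_n+2R\mathcal E,\qquad\|B_n\|R_n\le2\mathcal E.\tag{9}$$

*Part 1: the loss.* Put $F_j=\Phi_n-\sum_{l=j}^{n-1}2\zeta_lR_l^2$. By (6), $F_j\le\Phi_j$. The sum is at most $2C_0R\mathcal E$, so

$$f(\theta_n)\le F_0+CR\mathcal E\le\Phi_0+CR\mathcal E.\tag{10}$$

Together with (7), this proves (2).

*Part 2: negative curvature.* Put $\Gamma=f(\theta_0)-F_0$. By (5) at $y=\theta_0$,

$$\Gamma\ge(\Phi_0-F_0)+\mu_0R^2/2.\tag{11}$$

The iterates travel at most $2R\sqrt{Kd}$, so

$$\|B_j-B_0\|\le4\zeta_0+2\rho R\sqrt{Kd}\le C_1\mathcal E/R .$$

Set $\lambda=2\Gamma/R^2+C_1\mathcal E/R$. Then $\lambda\ge\mu_0$, and $B_j+\lambda I\succeq0$ for all $j$.

*Part 3: the gradient.* Define

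$$W_j(y)=\|\nabla Q_j(y)\|^2+2\lambda\big(Q_j(y)-F_j\big),\qquad\Xi_j=\min_{\mathcal B_j}\sqrt{W_j}.$$

Both terms of $W_j$ are nonnegative on $\mathcal B_j$. Up to an additive constant,

$$W_j(\theta_j-s)=-2g_j^\top(B_j+\lambda I)s+s^\top B_j(B_j+\lambda I)s .$$

This function also has an aligned minimizer $y$ on $\mathcal B_j$. In case (a), the sign change above applies because $B_j+\lambda I$ is diagonal and nonnegative. In case (b), $B_j\succ0$, and the optimality conditions with multiplier $\mu'\ge0$ give

$$g_{j,i}=\Big((B_j)_{ii}+\frac{\mu'}{(B_j)_{ii}+\lambda}\Big)s_i .$$

By Lemma 2, $y\in\mathcal B_{j+1}$. By Lemma 3 and the definition of $F_j$,

$$0\le Q_{j+1}(y)-F_{j+1}\le Q_j(y)-F_j .$$

The gradient bound of Lemma 3 then gives $\Xi_{j+1}\le\Xi_j+4\zeta_jR_j$. Therefore $\Xi_n\le\Xi_0+8C_0\mathcal E$. Evaluating $W_0$ at $y_0$ and using (11),

$$\Xi_0^2\le\mu_0^2R^2+2\lambda(\Phi_0-F_0)\le2\lambda\Gamma\le\lambda^2R^2 .$$

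By (9), $\|g_n\|\le\Xi_n+\|B_n\|R_n\le\lambda R+C\mathcal E$. By Part 2, $H_n\succeq-(\lambda+2\zeta_0)I$. Hence

$$G_R(\theta_n)\le2\Gamma/R+C\mathcal E .$$

Finally, (10) gives $\Gamma\le f(\theta_0)-f(\theta_n)+CR\mathcal E$, which proves (3). ∎

### A.4 Proof of Corollary 2

Choose $c$ so that $C\mathcal E\le\epsilon/4$. Part (i) follows from Theorem 1(i). By (3), each cooldown that ends with $G_R>\epsilon$ lowers $f$ by more than $R\epsilon/4$. At most $4\Delta/(R\epsilon)$ cooldowns can therefore precede the first success, which proves (ii).

For (iii), take the largest $R\le D$ with $\mathcal ED\le c\epsilon$. Put $\phi_t=\Phi_t-\min f$ and $C_2=4C_0+3$. Suppose $\phi_t\le\Delta+C_2\mathcal ED$, which holds at $t=0$. By (7) and (8), $f(y_{t+1})\le f(\theta_0)+\epsilon$ for small $c$. Convexity then gives

$$\phi_{t+1}-R\mathcal E\le D\|\nabla f(y_{t+1})\|\le D(\mu_{t+1}R+2\mathcal E).$$

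Substituting in (8),

$$\Big(1+\frac R{2ND}\Big)(\phi_{t+1}-C_2\mathcal ED)\le\phi_t-C_2\mathcal ED .$$

This continues the induction. It also gives $\phi_t\le\epsilon/2$ after $O((dD/R)\log(2+\Delta/\epsilon))$ steps. One cooldown finishes the proof, by (10). ∎

## Appendix B. Proofs for §4

### B.1 Proof of Theorem 3

*Part 1: the function.* Put $k=\lfloor(d-1)/2\rfloor\ge17$ and $l=d-1-k$. Write $\theta=(x,w)$ with $x\in\mathbb R^k$ and $w=(y,z)\in\mathbb R^l\times\mathbb R$. Define

$$v=l^{-1/2}(1,\dots,1,0),\quad\bar y=v^\top w,\quad h=l^{-1/4},\quad P=z-2h^2\bar y,\quad J=\mathrm{diag}(1,\dots,l+1).$$

Given $\Delta_0\ge6$ and a bound $\hat\eta$ on the step sizes, put

$$T=\Big\lfloor\frac{\Delta_0(k-1)}{49h}\Big\rfloor,\qquad S=\hat\eta\sqrt d\,T,\qquad\tau=\frac1{4d^2(S+1)} .$$

The iterates up to time $T$ have norm at most $S$. Fix a smooth $\chi$ that vanishes on $(-\infty,0]$, satisfies $\chi(t)\ge t-1$, and has bounded derivatives of orders one to three. For a large $L\ge S+2$, let

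$$F^\circ=\tfrac12(L+\bar y)\|x\|^2+\|x\|^3-P+\tfrac\tau2w^\top Jw,$$

$$F=F^\circ+(-\bar y-S-1)_+^3+\chi\Big(P-\sqrt{1+\|x\|^2}-\Delta_0-3\Big).$$

The Hessian of $F$ is $\rho_0$-Lipschitz for an absolute constant $\rho_0\ge1$, and $F(0)=0$. Using $b\|x\|^2\le b^3+\|x\|^3$ with $b=(-\bar y-S-1)_+$, we obtain

$$F\ge\tfrac12\|x\|^2-\|x\|-\Delta_0-5\ge-\Delta_0-6 .$$

Let $V=P-\|x\|$. Then $F=F^\circ$ near every point with $\|\theta\|\le S$ and $V\le\Delta_0$. We now analyze one step from such a point.

*Part 2: the eigenvectors.* The constants in $O(1/L)$ below are polynomial in $d$, $S$ and $1/\tau$. Put $r=\|x\|$, and suppose $r>0$.

The Hessian acts as $L+\bar y+3r$ on the $k-1$ directions of the $x$-block orthogonal to $x$. On the span of $x/r$ and the $w$-block, it is

$$\begin{pmatrix}L+\bar y+6r&rv^\top\\ rv&\tau J\end{pmatrix}.$$

This matrix has one eigenvalue that is at least $L+\bar y+6r$. The others are at most $\tau d+S$ in absolute value. For large $L$, every eigenbasis therefore respects this splitting.

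Let $(a,b)$ be a unit eigenvector whose eigenvalue $\lambda$ is one of the bounded ones. The two block rows give

$$a=-\frac{r\,v^\top b}{L+\bar y+6r-\lambda},\qquad(\tau J-\lambda I)b=O(1/L).$$

The entries of $J$ are distinct. So, after choosing an orientation, $b=e_j+O(1/L)$, and by orthogonality each $j$ occurs exactly once. The remaining eigenvector is $\pm x/r+O(1/L)$.

The gradient has radial component $(L+\bar y+3r)r$ and $w$-component $(r^2/2+2h^2)v-e_{l+1}+\tau Jw$. For $j\le l$, its inner product with the $j$-th eigenvector is therefore

$$\frac{2h^2-r^2/2}{\sqrt l}+\tau jw_j+O(1/L).$$

If $r\ge3h$, the first term is at most $-2.5/l$ and the second is at most $1/l$. The inner product is then negative for large $L$.

*Part 3: the potential.* Up to $O(1/L)$, a step of size $\eta$ changes each coordinate of $w$ by $\pm\eta$. If $r\ge3h$, it increases every $y_j$. Up to the same error, the new radius satisfies

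$$r'\ge\sqrt{(r-\eta)^2+(k-1)\eta^2}.$$

These statements also hold at $r=0$, where the Hessian is block diagonal. We consider two cases, again up to $O(1/L)$.

- If $r\ge3h$, then $P$ changes by at most $\eta-2\eta=-\eta$, and $r'\ge r-\eta$. So $V$ does not increase.
- If $r<3h$, then $P$ increases by at most $3\eta$. With $\gamma=4/\sqrt{k-1}\le1$, Cauchy–Schwarz gives
$$r'\ge\sqrt{1-\gamma^2}\,(r-\eta)+4\eta\ge r+3\eta-\gamma^2r .$$
So $V$ increases by at most $48h/(k-1)$.

For a polynomially large $L$, each step thus increases $V$ by at most $49h/(k-1)$. By induction, $V(\theta_t)\le\Delta_0$ for all $t\le T$.

Since $V$ is 3-Lipschitz, the argument of $\chi$ is negative within distance one of these iterates. There $|\partial_zF|=|1-\tau(l+1)z|\ge3/4$.

*Part 4: rescaling.* Put

$$\varrho=\sqrt{2\epsilon\rho_0/\rho},\qquad\Delta_0=\frac{\Delta}{4\epsilon\varrho},\qquad\hat\eta=\bar\eta/\varrho,\qquad f(\theta)=2\epsilon\varrho\,F(\theta/\varrho).$$

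The hypothesis on $\Delta$ gives $\Delta_0\ge6$. The function $f$ has a $\rho$-Lipschitz Hessian and a gap of at most $\Delta$. Its gradient norm exceeds $\epsilon$ within distance $\varrho\ge\sqrt{\epsilon/\rho}$ of $\theta_0,\dots,\theta_T$, and $T\ge c\Delta_0d^{5/4}$. ∎

### B.2 Proof of Proposition 4

Write $\theta-\theta^*=(x,z)$. The logit errors are $\alpha z\pm x$. At logit error $v$, the ratio of the first to the second derivative of the logistic loss is

$$\nu(v)=\tfrac34e^v-\tfrac14e^{-v}-\tfrac12 .$$

The Newton step $s$ satisfies $\pm s_x+\alpha s_z=\nu(\alpha z\pm x)$. Since $|v-\nu(v)|\le v^2$ near zero, the first claim follows. Solving for $s$ gives

$$s_x=\big(\tfrac34e^{\alpha z}+\tfrac14e^{-\alpha z}\big)\sinh x,\qquad\alpha s_z=\big(\tfrac34e^{\alpha z}-\tfrac14e^{-\alpha z}\big)\cosh x-\tfrac12 .$$

The Hessian is a positive multiple of $\begin{pmatrix}1&\gamma\alpha\\\gamma\alpha&\alpha^2\end{pmatrix}$ with $|\gamma|<1$. Its eigenvectors are within $O(\alpha)$ of the axes. So each Adam-style step is $\eta(\pm1,\pm1)+O(\alpha)$. The gradient and $s$ have the same signs in the eigenbasis.

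Let $V=z-|x|$, and consider times $t\le\alpha^{-1/2}$, for which $|\alpha z|\le1$. There are three cases.

- Suppose $V\ge-4$ and $|x|\ge6\sqrt\alpha$. Then $\alpha s_z\ge(\frac12-5\alpha)\cosh x-\frac12$ and $|s_x|\le3\cosh x$. So $s$ has a positive component along the eigenvector near $(0,1)$. Hence $z$ falls by $\eta-O(\alpha)$, and $V$ increases by at most $O(\alpha)$.
- Suppose $|x|<6\sqrt\alpha$. Then $|x'|\ge\eta-|x|-O(\alpha)$, so $V$ increases by at most $O(\sqrt\alpha)$.
- Suppose $V<-4$. Then the next value of $V$ is below $-2$.

Thus $V_t\le-1+Ct\sqrt\alpha$. For $t\le c\alpha^{-1/2}$, we get $\|\theta_t-\theta^*\|\ge|V_t|/\sqrt2\ge1/2$. ∎

## Appendix C. Proofs for §5

Put

$$C_3=\Big(K\sum_kk^2\beta_2^{k/2}\Big)^{1/2},\qquad C_4=4KC_3+\sqrt K .$$

Choose $\bar N\ge8C_4$ large enough that $\bar q^{\,2}\ge\sqrt{\beta_2}$. By Lemma 1, a frozen cooldown has $\ell_\infty$ path length at most $\ell$ in the basis $U$.

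**Lemma 4.** *Let $\varphi(x)=gx+\frac a2x^2$. Run a one-dimensional frozen cooldown from $0$, with observed derivatives within $e$ of $\varphi'(x_t)$. Put $e'=e+\bar q^{\,n}\eta|a|$. Then*

$$\varphi(x_n)\le\min_{|x|\le\eta}\varphi(x)+C\eta e',\qquad\varphi(x_n)\le-\tfrac\eta2|\varphi'(x_n)|+C\eta e' .$$

*Proof.* The first step has length $\eta$. By symmetry, assume $x_1=\eta$. Then the first observed derivative is nonpositive, and $g\le e$.

*Case 1: $|a|\eta\le4e$.* On $[-\ell,\ell]$, the true and observed derivatives are within $C_5e$ of $g$, where $C_5=1+4\ell/\eta$. If $|g|\le C_5e$, then $|\varphi'|\le Ce$ and $|\varphi|\le C\eta e$ on this interval, and both claims follow.

Otherwise all these derivatives are negative. Then $x_n\ge\eta$, and

$$\varphi(x_n)\le\varphi(\eta)=\min_{|x|\le\eta}\varphi(x)\le-\eta|\varphi'(x_n)|+C\eta e .$$

*Case 2: $a\eta<-4e$.* For $x\ge\eta$ we have $\varphi'(x)<-3e$. By induction, every later step is to the right, so $x_n\ge\eta$. Then $\varphi(x_n)\le\varphi(\eta)\le\varphi(-\eta)+2\eta e$, and concavity gives the first claim. For the second,

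$$-\varphi(x_n)=\tfrac{x_n}2\big(|\varphi'(x_n)|-g\big)\ge\tfrac\eta2\big(|\varphi'(x_n)|-e\big).$$

*Case 3: $a\eta>4e$.* Put $x^*=-g/a$ and $s_t=x_t-x^*$. The derivative observed at time $t-k$ is $a(s_t+b_k)$, with

$$|b_k|\le\sqrt K\,k\bar q^{\,-k}\eta_t+e/a .$$

So Lemma 1 applies with $b\le C_3\eta_t+e/a$.

If $|s_t|>C_4\eta_t+4Ke/a$, the step moves toward $x^*$ by at least $\eta_t/2$ and does not cross it. Otherwise $|s_{t+1}|\le2C_4\eta_t+4Ke/a$.

Put $w_t=4C_4\bar q^{\,t}\eta+4Ke/a$. The choice of $\bar N$ gives

$$w_{t+1}\ge w_t-\eta_t/2,\qquad w_{t+1}\ge2C_4\eta_t+4Ke/a .$$

By induction, $|s_t|\le\max\{|x^*|-\frac12\sum_{j<t}\eta_j,\ w_t\}$. Since $n\ge3$ and $\bar q\ge7/8$,

$$|s_n|\le\max\{|x^*|-\eta,\ w_n\}.$$

If $|s_n|\le|x^*|-\eta$, the first claim holds with no error term, and

$$-\varphi(x_n)=\tfrac a2\big((x^*)^2-s_n^2\big)\ge\eta|\varphi'(x_n)| .$$

If $|s_n|\le w_n$, use $w_n\le C\eta$ and $aw_n\le Ce'$. These give $|\varphi'(x_n)|\le Ce'$ and $\varphi(x_n)\le\min\varphi+C\eta e'$, and both claims follow. ∎

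**Proof of Theorem 5.** Use the coordinates $x=U^\top(\theta-\theta_0)$. Let

$$\varphi_i(x_i)=\partial_if(0)\,x_i+\tfrac12A_{ii}x_i^2,\qquad Q=f(0)+\sum_i\varphi_i,\qquad r=\nabla f-\nabla Q .$$

Then $r(0)=0$, and $r$ is $\delta_\infty$-Lipschitz from $\ell_\infty$ to $\ell_1$ on $\mathrm{Box}(\ell)$. Hence $|f-Q|\le\delta_\infty\ell^2/2$ on this box. Along the trajectory,

$$\sum_i\max_{t\le n}|r_i(x_t)|\le\sum_{t<n}\|r(x_{t+1})-r(x_t)\|_1\le\delta_\infty\ell .$$

Lemma 4 holds for arbitrary errors, so it applies to coordinate $i$ with

$$e=\max_{t\le n}|r_i(x_t)|+\max_{t<n}|u_i^\top\xi_t| .$$

Sum its two conclusions over $i$, and replace $Q$ and $\nabla Q$ by $f$ and $\nabla f$. Since $\ell\le C\eta$, the errors total at most $C\eta\mathcal E_\infty$. ∎

**Proof of Corollary 6.** In (ii), take $A=U^\top\nabla^2f(\theta_0)U$ for each cooldown. The box has Euclidean radius $\sqrt d\,\ell$, and $\|M\|_{\infty\to1}\le d\|M\|$ for every matrix $M$. So we may take $\delta_\infty=d^{3/2}\rho\ell$.

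In both parts, the stated $\eta$ and a logarithmic $n$ give $C\mathcal E_\infty\le\epsilon/4$. By Theorem 5, each cooldown that ends with $\|U^\top\nabla f\|_1>\epsilon$ lowers $f$ by more than $\eta\epsilon/4$. At most $4\Delta/(\eta\epsilon)$ cooldowns can therefore precede the first success. ∎
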